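\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lgth}{\operatorname{lgth}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amix}{\alpha_{\mathrm{mix}}}
\allowdisplaybreaks

\begin{document}

\title{Fixed-$k$ Inference for Conditional Extremal Quantiles\\ in Panels of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a confidence band for conditional extremal quantiles from a fixed
number $k\geq 3$ of tail observations in a panel of $n$ individuals and $T$
periods. Any $T\geq 1$, any stationary serial dependence, and any real tail index
are allowed. The band covers all extremal quantiles simultaneously, however far
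they lie beyond the sample, with no second-order condition on the tail, and we
bound its coverage error in finite samples. We also find the order of the most
extreme quantile that any valid method can locate to within the scale of the
tail. For the $1-h/n$ quantile, with $d$ covariates that affect the tail in a
Lipschitz manner and mixing rate $t^{-b}$, the critical panel length is
$n^{1/b}(\log n)^{d(1+1/b)}$. The earlier fixed-$k$ theorem of Sasaki and Wang
takes $T$ proportional to $n$, $b>2$, one quantile level, and a known compact set
of tail indices.

\medskip\noindent\textbf{Keywords:} conditional extremal quantile, confidence
band, fixed $k$, mixing, panel data
\end{abstract}

\section{Introduction}

Many questions about economic risk concern the far tail of an outcome $Y$ at a
given value $x_0$ of covariates $X\in\RR^d$. For a panel of $n$ individuals and
$T$ periods, Sasaki and Wang (2022a), henceforth SW, propose a confidence
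interval (CI) for the conditional quantile $Q_{Y|X=x_0}(1-h/n)$ that uses a fixed
number $k$ of nearest-neighbor (NN) tail observations.\footnote{All references to
their conditions and proofs are to the July 2020 arXiv version.} Their main
theorem asserts asymptotic coverage for each data generating process, provided
that $T/n\to\lambda\in(0,\infty)$, the series are $\beta$-mixing at a rate
$t^{-b}$ with $b>2$, and the tail index $\xi$ belongs to a known compact set.

This paper strengthens that result in three respects. First, valid inference
needs no restriction on $T$, on the mixing rate, or on $\xi\in\RR$. Second, the
conclusion is stronger. We cover all extremal quantiles at once, including those
arbitrarily far beyond the data, and we give a finite-sample bound on the
coverage error whose constant does not involve $\xi$. For a rectangular version
of the band, the limiting coverage is exactly nominal. Third, we find the panel
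length that is needed for a CI to be as short, in order, as that of SW. When the
covariates affect the tail with H\"older exponent $\gamma$, it is
\begin{equation}\label{intro}
T^{*}=n^{1/b}(\log n)^{(1+1/b)d/\gamma}.
\end{equation}
If $T/T^*\to\infty$, our CI has this length. If $T/T^*\to0$, no valid CI of any
kind has it throughout the model. For the mixing rates of SW, $T^*=o(\sqrt n)$.

The fixed-$k$ approach is due to M\"uller and Wang (2017). Like SW, they compute
their CIs numerically over a compact set of tail indices, using the method of
Elliott, M\"uller, and Watson (2015). Other work on conditional tails falls into
three groups. Chernozhukov (2005) and Chernozhukov and Fern\'andez-Val (2011) use
linear quantile models. Gardes, Girard, and Lekina (2010), Daouia, Gardes, and
Girard (2013), Gardes (2020), and Kurisu and Otsu (2023) use local smoothing or
NNs. Daouia, Stupfler, and Usseglio-Carleve (2023) and Bladt, Glargaard, and
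Henningsen (2025) allow for mixing data, with heavy tails and a growing number of
tail observations. With a growing number of tail observations, CIs beyond the
sample usually rest on a second-order condition and a limit on the distance of
extrapolation. This is also true of the honest unconditional CIs of Sasaki and
Wang (2022b).

For independent data, Bugni, Canay, and Kim (2026) approximate all $m$ NN
outcomes by a sample from $F_{Y|X=x_0}$ when $m=o(n^{2/(d+2)})$, under quadratic
mean differentiability. We approximate only the top $k$ outcomes, and under a
condition on the tail this permits $m=o(n/(\log n)^{d/\gamma})$ in a single cross
section. Lower bounds for tail inference from independent observations are given
by Drees (2001) and Sasaki and Wang (2022b). We know of no earlier result that
identifies the threshold (\ref{intro}).

The argument has three parts. We keep only well-separated periods and select NNs
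from the pooled sample. We then measure every approximation error as a shift in
the logarithm of the tail probability, and show that the whole quantile curve
lies between two generalized Pareto curves that nearly fit the data. With $k$
fixed, the band already contains both curves with nearly nominal probability.
Finally, the lower bound comes from rare spells of extreme outcomes near $x_0$.
These alter the conditional tail, but usually do not appear in the panel at all.

Changing the selection rule also closes a gap. The rule of SW, which takes one NN
from each individual, needs an exogeneity assumption that is missing from their
conditions. We give an example that satisfies those conditions and has
arbitrarily low coverage.

Section \ref{main} states the method and results, and Section \ref{concl}
concludes. The appendix contains the proofs, computational details, and primitive
conditions.

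\textbf{Notation} Write $\bar F_x(y)=\PP(Y>y|X=x)$, $\bar F_0=\bar F_{x_0}$,
$Q=Q_{Y|X=x_0}$, $U(z)=Q(1-e^{-z})$, and $D=\|X-x_0\|$. The strong mixing and
$\beta$-mixing coefficients are $\amix(t)\leq\beta(t)$. The length of a set is
$\lgth$, and $z_+=\max\{z,0\}$. We read $(e^{\zeta z}-1)/\zeta$ as $z$ when
$\zeta=0$. The constant $C$ may differ between occurrences. Limits are taken as
$n\to\infty$, with $T=T_n\geq1$ an arbitrary sequence.

\section{Main result}\label{main}

We observe $\{Y_{it},X_{it}\}_{i\leq n,t\leq T}$ and want to cover $Q(1-p)$ for
small $p$. Section \ref{overview} describes the band, and Section \ref{results}
establishes its coverage. Section \ref{sharp} determines the required panel
length. Section \ref{onenn} returns to the selection rule of SW.

\subsection{Overview}\label{overview}

\subsubsection{Step 1: subsample selection from separated periods}

Choose integers $J\in\{1,\dots,T\}$ and $m$, and put $\ell=\lfloor T/J\rfloor$.
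\begin{itemize}
\item Pool the $N=nJ$ observations from periods $\ell,2\ell,\dots,J\ell$.
\item Select the $m$ observations with $X_{it}$ closest to $x_0$, breaking ties
in any way.
\item Let $\mathbf Y=(Y_{(1)},\dots,Y_{(k)})$ be the $k$ largest selected
outcomes, in decreasing order.
\end{itemize}
The choice $J=1$ is always available and is unaffected by serial dependence.

\subsubsection{Step 2: the limit on the logarithmic probability scale}

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process,
and let $Z_j=-\log\Gamma_j$. We show that $Y_{(j)}$ behaves like
$U(\log m+Z_j)$. The limit vector of SW can be represented as
\[
\mathbf V=\big((e^{\xi Z_j}-1)/\xi\big)_{j\leq k}.
\]
Its law depends on $\xi$, but the law of the $Z_j$ does not.

\subsubsection{Step 3: construction of the band}

Fix ranks $1\leq k_1<k_2<k_3=k$ and put $\mathbf Z=(Z_{k_1},Z_{k_2},Z_{k_3})$.
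Fix a compact convex set
\[
R\subset\{\mathbf s\in\RR^3:s_1>s_2>s_3\}\quad\text{with}\quad
\PP(\mathbf Z\in R)=1-\alpha .
\]
Appendix \ref{comp} gives such a set for every choice of ranks, and a rectangular
one when $k$ is a large enough multiple of four.

A \emph{generalized Pareto (GP) curve} of index $\zeta\in\RR$ is a function
$v(z)=\mu+\sigma(e^{\zeta z}-1)/\zeta$ on $\RR$, with $\sigma>0$. Suppose that
$Y_{(k_1)}>Y_{(k_2)}>Y_{(k_3)}$. For each $\mathbf s\in R$, exactly one GP curve
$v_{\mathbf s}$ satisfies $v_{\mathbf s}(s_j)=Y_{(k_j)}$ for $j=1,2,3$. Indeed,
its index must solve
\begin{equation}\label{index}
\frac{\int_0^{s_1-s_2}e^{\zeta x}dx}{\int_0^{s_2-s_3}e^{-\zeta x}dx}
=\rho\equiv\frac{Y_{(k_1)}-Y_{(k_2)}}{Y_{(k_2)}-Y_{(k_3)}},
\end{equation}
and the left side increases strictly from $0$ to $\infty$ in $\zeta$. The
solution $\zeta(\mathbf s,\rho)$ is continuous. Our band is
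\begin{equation}\label{band}
I(p)=\Big[\min_{\mathbf s\in R}v_{\mathbf s}\big(-\log(mp)\big),\
\max_{\mathbf s\in R}v_{\mathbf s}\big(-\log(mp)\big)\Big].
\end{equation}
It is bounded for every $p>0$ and is location and scale equivariant. If two of
the three order statistics tie, we set $I(p)=\emptyset$, which counts as a
failure to cover. Fitting a GP curve to three order statistics goes back to
Pickands (1975). Weissman (1982) uses pivots formed from a few extremes to make
inference on an endpoint when the shape is unknown.

\subsection{Conditions and main theoretical results}\label{results}

\begin{description}
\item[Condition 1] The $n$ series $\{Y_{it},X_{it}\}_t$ are independent copies of
a strictly stationary process, and $D$ has a continuous distribution function.
\end{description}
This condition allows individual effects, feedback from outcomes to later
covariates, and clustering of extremes. The process need not be ergodic.

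\begin{description}
\item[Condition 2] $F_{Y|X=x_0}$ is in the domain of attraction of an extreme
value law with index $\xi\in\RR$. That is, for some positive function $a$ and all
$x\in\RR$,
\begin{equation}\label{doa}
\frac{U(z+x)-U(z)}{a(e^z)}\to\frac{e^{\xi x}-1}{\xi}\quad\text{as }z\to\infty .
\end{equation}
\end{description}
The convergence in (\ref{doa}) is then locally uniform, and $a$ is regularly
varying with index $\xi$ (de Haan and Ferreira, 2006, Theorem 1.1.6 and Appendix
B). The number $a(1/p)$ is the scale of the tail at $Q(1-p)$. The CI of SW for
$p=h/n$ has length of this order.

Three quantities measure the quality of our approximation. Fix any $H$ so large
that $R\subset[1-\log H,\log H-1]^3$. Serial dependence is measured by
\[
\kappa=n(J-1)\amix(\ell),
\]
and the effect of the covariates by
\[
\delta(H)=\sup\left\{\left|\log\frac{\PP(Y>y|D\leq r)}{\bar F_0(y)}\right|:\
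0<\PP(D\leq r)\leq\frac{2m}{N},\ \ \frac1{3H}\leq m\bar F_0(y)\leq3H\right\}.
\]
The departure from a GP tail is measured by $\omega(t)$. This is the infimum of
the $\eps>0$ for which some $u\in C^2(\RR)$ and $\zeta\in\RR$ satisfy
\begin{gather}
u'>0\quad\text{and}\quad|u''/u'-\zeta|\leq\eps\quad\text{on }\RR,\label{curv}\\
|\log\bar F_0(u(z))+z|\leq\eps\quad\text{for all }z\geq\log t.\label{horiz}
\end{gather}
Lemma \ref{Lsmooth} shows that Condition 2 by itself gives $\omega(t)\to0$ as
$t\to\infty$.

\begin{description}
\item[Condition 3] $m\to\infty$, $m\leq N/2$ eventually, $\kappa\to0$, and
$\delta(H)\to0$ for every $H$.
\end{description}
No conditional density is assumed. Appendix \ref{prim} shows that the conditions
of SW, in the form that their proof requires, imply Condition 3 with $m=n$ and
$J=\lceil T^{1/3}\rceil$. Section \ref{sharp} gives choices of $m$ and $J$ for
every $T$.

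\begin{theorem}\label{T1}
Suppose that Condition 1 holds, fix $k\geq3$, and let
\[
\eps=\omega\big(m/(3H)\big)+\delta(H)+\kappa^{1/2}+m^{-1/2}\log m .
\]
(a) There is a constant $C$, depending only on the ranks, $R$, and $H$, such that
for all $n$, $T$, $J$, and $\max\{k,3H\}\leq m\leq N/2$,
\[
\PP\big(Q(1-p)\in I(p)\text{ for all }0<p\leq H/m\big)\geq1-\alpha-C\eps .
\]
If $R$ is a product of intervals, this probability is also at most
$1-\alpha+C\eps$.

\noindent(b) If Conditions 2 and 3 also hold, then $\eps\to0$ and
\begin{equation}\label{limit}
\big(\mathbf Y-Q(1-1/m)\big)/a(m)\overset{d}{\to}\mathbf V .
\end{equation}
Moreover, there are random variables $B_n=O_p(1)$ such that
\begin{equation}\label{length}
\lgth(I(p))\leq a(1/p)\exp\big\{B_n\big[1+(-\log(mp))_+\big]\big\}
\quad\text{for all }0<p\leq H/m .
\end{equation}
\end{theorem}

Part (a) gives uniform coverage over every family of processes on which
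$\eps\to0$ uniformly, even if the tail indices in the family are unbounded. A
researcher who does know a compact range for $\xi$ can instead apply the
length-optimized set of SW to our subsample. The following is immediate from
(\ref{doa}), (\ref{limit}), and the portmanteau theorem.

\begin{corollary}\label{C1}
Suppose that Conditions 1--3 hold. Fix $h>0$ and put $q=(h^{-\xi}-1)/\xi$. Let $S$
be a location and scale equivariant set with
$\PP(q\in S(\mathbf V))\geq1-\alpha$. Assume that
$\{(y,\mathbf v):y\in S(\mathbf v)\}$ is open, or that its boundary is null for
the law of $(q,\mathbf V)$. Then
$\liminf\PP(Q(1-h/m)\in S(\mathbf Y))\geq1-\alpha$.
\end{corollary}

\subsection{The sharp requirement on the panel length}\label{sharp}

A short or strongly dependent panel makes the band longer. To see how much of
this loss is unavoidable, fix $\gamma\in(0,1]$ and a nonincreasing sequence
$\bar\beta(t)\in[0,1]$.

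\begin{description}
\item[Condition 4] For some $L<\infty$, which may depend on the process:
(i) $\beta(t)\leq L\bar\beta(t)$ for all $t\geq1$;
(ii) $\PP(D\leq r)\geq r^d/L$ for all small $r$; and
(iii) whenever $\|x-x_0\|$ and $\bar F_0(y)>0$ are small enough,
\[
|\log\bar F_x(y)-\log\bar F_0(y)|\leq L\|x-x_0\|^\gamma\log\big(e/\bar F_0(y)\big).
\]
\end{description}
The logarithm on the right lets the tail index vary with $x$. The joint normal,
joint Student-$t$, and conditional Pareto examples of SW satisfy (iii) with
$\gamma=1$; see Appendix \ref{prim}.

Let $\mathcal P$ be the class of processes that satisfy Conditions 1, 2, and 4.
Define
\begin{equation}\label{mstar}
J^*=\max\{J\leq T:n(J-1)\bar\beta(\lfloor T/J\rfloor)\leq1\},\quad
N^*=nJ^*,\quad m^*=\frac{N^*}{(\log N^*)^{d/\gamma}} .
\end{equation}
Given $p_n\to0$, call a sequence of intervals $I_n$ \emph{valid} if
$\liminf P(Q(1-p_n)\in I_n)\geq1-\alpha$ for each $P\in\mathcal P$. The intervals
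may use the whole panel in any way.

\begin{theorem}\label{T2}
If $m\to\infty$ and $m/m^*\to0$, then Condition 3 holds for every
$P\in\mathcal P$ with $J=\lceil(m/m^*)^{1/2}J^*\rceil$. Furthermore, let
$p_n\to0$ and $\alpha<1/2$.

\noindent(a) If $m^*p_n\to\infty$, then $m$ can be chosen so that $I(p_n)$ is
valid and $\lgth(I(p_n))=O_p(a(1/p_n))$ for every $P\in\mathcal P$.

\noindent(b) If $m^*p_n\to0$, then $m$ can be chosen so that $I(p_n)$ is valid
and, for every $P\in\mathcal P$,
\[
\lgth(I(p_n))\leq a(1/p_n)(m^*p_n)^{-B_n},\qquad B_n=O_p(1).
\]
Given $\xi\geq0$ and $\tau>0$, fixed ranks and a fixed $R$ can be chosen so that
$\limsup P(B_n>\tau)\leq\tau$ for every $P\in\mathcal P$ with index $\xi$.

\noindent(c) If $m^*p_n\to0$, then for every valid sequence $I_n$ and every
$\tau\in(0,1-2\alpha)$, there are $P\in\mathcal P$ and $\eta>0$ such that
\[
\limsup P\big(\lgth(I_n)>a(1/p_n)(m^*p_n)^{-\eta}\big)>\tau .
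\]
\end{theorem}

Thus $1/m^*$ is the order of the smallest tail probability at which a valid CI
can have length $O_p(a(1/p_n))$ throughout $\mathcal P$. Beyond it, every method
loses a power of $1/(m^*p_n)$ at some process. When $\xi\geq0$, a fixed $k$ can
make this power as small as desired, and by (c) a growing $k$ cannot make it zero
throughout the class. The process in (c) does not vary with $n$ and can have any
prescribed index $\xi>0$. The positive statements use Condition 4(i) only through
$\amix(t)\leq L\bar\beta(t)$.

For $p_n=h/n$, put $g_n=(\log n)^{d/\gamma}$. Case (a) is $J^*/g_n\to\infty$, and
case (c) is $J^*/g_n\to0$. Solving (\ref{mstar}) shows that these hold when
$T/T^*\to\infty$ and $T/T^*\to0$, respectively, with $T^*$ as follows.
\begin{center}
\begin{tabular}{lll}
\hline\hline
Serial dependence & $\bar\beta(t)$ & Critical length $T^*$\\ \hline
none & $0$ & $g_n$\\
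geometric mixing & $e^{-ct}$, $c>0$ & $g_n\log n$\\
polynomial mixing & $t^{-b}$, $b>0$ & $n^{1/b}g_n^{1+1/b}$\\
unrestricted & $1$ & case (c) for every $T$\\ \hline
\end{tabular}
\end{center}
When $T/T^*\to\infty$ we may take $m=n$, so that Corollary \ref{C1} delivers the
conclusion of SW with the same limit distribution. If $T$ is proportional to $n$
and $b>1$, then $N^*$ is of order $n^{2b/(b+1)}$. Their own design therefore
supports tail probabilities down to $n^{-2b/(b+1)}$, up to a logarithmic factor,
rather than $n^{-1}$. This quantifies the gain from using several NNs per
individual, a possibility that SW leave open even for independent periods.

\subsection{Selection of one NN per individual}\label{onenn}

Let $t_i^*$ minimize $\|X_{it}-x_0\|$ over $t\leq T$, and let
$\mathbf Y^{\mathrm{SW}}$ contain the $k$ largest of the $Y_{it_i^*}$. The proof
of SW uses that $Y_{it_i^*}$, given $X_{it_i^*}=x$, has law $F_{Y|X=x}$. This is
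true under strict exogeneity, that is, when the law of $Y_{it}$ given the whole
covariate path depends only on $X_{it}$. It does not follow from stationarity and
mixing.

\begin{proposition}\label{P1}
Fix $\xi,h,\tau>0$. Let $S$ be a measurable, location and scale equivariant set
with $\lgth(S(\mathbf V))<\infty$ almost surely. There is a process with tail
index $\xi$ that satisfies Conditions 1.1--1.3 of SW and for which
\[
\lim_{n,T\to\infty}\PP\big(Q(1-h/n)\in S(\mathbf Y^{\mathrm{SW}})\big)<\tau .
\]
\end{proposition}

In the example, a large outcome tends to pull the next covariate toward $x_0$, so
that large outcomes are seldom selected. The process is geometrically mixing, and
Theorems \ref{T1} and \ref{T2} apply to it.

\section{Concluding remarks}\label{concl}

Fixed-$k$ inference for conditional extremal quantiles is possible without a long
panel, weak dependence, or a bound on the tail index. One band covers all
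extremal levels under the domain of attraction condition. The panel length and
the mixing rate govern precision through $m^*$, and no valid method can improve
the order of this threshold.

Some limitations remain. We retain independence across individuals, and the
choice of $m$ and $J$ uses $\gamma$ and $\bar\beta$, although not $L$. The
optimality in Theorem \ref{T2} concerns rates. We have not optimized $R$ or
studied the band in simulations.

\appendix
\section{Appendix}

\subsection{Proofs}

We begin with three lemmas. The first is a form of the classical fact that a law
in a domain of attraction is tail equivalent to a smooth one (cf.\ Balkema and de
Haan, 1972).

\begin{lemma}\label{Lsmooth}
Under Condition 2, $\omega(t)\to0$ as $t\to\infty$.
\end{lemma}

\paragraph{Proof of Lemma \ref{Lsmooth}}
Fix $\eta>0$ and a $C^\infty$ probability density $\phi$ supported in
$[-\eta,\eta]$. For $z>\eta$ put $u(z)=\int U(z+x)\phi(x)dx$. For $j=1,2$,
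(\ref{doa}) and integration by parts give
\[
\frac{u^{(j)}(z)}{a(e^z)}=(-1)^j\int\frac{U(z+x)-U(z)}{a(e^z)}\phi^{(j)}(x)dx
\to\xi^{j-1}\int e^{\xi x}\phi(x)dx .
\]
Hence, for all $z\geq z_0$ with $z_0$ large, we have $u'>0$,
$|u''/u'-\xi|\leq\eta$, and
\[
U(z-\eta)\leq u(z)\leq U(z+\eta)<U(z+2\eta).
\]
The last display implies $e^{-z-2\eta}<\bar F_0(u(z))\leq e^{-z+\eta}$. To the
left of $z_0$, replace $u$ by the GP curve with the same value and first two
derivatives at $z_0$. Then $\omega(t)\leq2\eta$ for all $t\geq e^{z_0}$.
$\blacksquare$

\medskip
The second lemma permits unlimited extrapolation. Its constant depends on neither
$\zeta$ nor $z$.

\begin{lemma}\label{Lsand}
Let $u$ satisfy (\ref{curv}). Let $s_1>s_2>s_3$, $s_1-s_3\leq\Delta$,
$\eps\Delta\leq1/4$, and $c=8\eps\Delta^2$. There are GP curves $v_\pm$ and
points $s_j^\pm$ such that $|s_j^\pm-s_j|\leq c$ and $v_\pm(s_j^\pm)=u(s_j)$ for
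$j=1,2,3$, and
\[
v_-(z-c)\leq u(z)\leq v_+(z+c)\quad\text{for all }z\in\RR .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{Lsand}}
The map $u\mapsto-u(-\,\cdot)$ changes the sign of $\zeta$, preserves the class
of GP curves, and exchanges the two inequalities. We may thus assume
$\zeta\geq0$.

Let $v_\pm$ be the GP curve of index $\zeta\pm\eps$ that agrees with $u$ at $s_3$
and $s_2$. The function $\log(v_+'/u')$ has derivative in $[0,2\eps]$, and by
Rolle's theorem it vanishes at a point of $(s_3,s_2)$. So $v_+-u$ is
nonincreasing to the left of that point and nondecreasing to its right. The
reverse holds for $v_--u$. Therefore
\begin{equation}\label{outside}
v_-\leq u\leq v_+\quad\text{outside }(s_3,s_2).
\end{equation}

Now let $v$ be either curve, let $\theta\geq-\eps$ be its index, and put
$g(x)=v(s_3+x)-v(s_3)$. On $[s_3,s_1]$ we have $|\log(v'/u')|\leq2\eps\Delta$.
Integration gives
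\[
e^{-2\eps\Delta}g(x)\leq u(s_3+x)-u(s_3)\leq e^{2\eps\Delta}g(x),
\qquad0\leq x\leq s_1-s_3 .
\]
The elasticity $xg'(x)/g(x)=\theta x/(1-e^{-\theta x})$ increases with $\theta x$
and exceeds $1/2$ at $\theta x=-1$. It is therefore at least $1/2$ on
$(0,e\Delta]$. It follows that
\[
g(xe^{-4\eps\Delta})\leq u(s_3+x)-u(s_3)\leq g(xe^{4\eps\Delta}).
\]
Since $|xe^{\pm4\eps\Delta}-x|\leq c$, we obtain $v(z-c)\leq u(z)\leq v(z+c)$ on
$[s_3,s_1]$. The intermediate value theorem provides the points $s_j^\pm$. For
$z\notin[s_3,s_1]$, use (\ref{outside}) and the monotonicity of $v_\pm$.
$\blacksquare$

\medskip
The third lemma treats the sampling. Comparison of separated observations with
independent ones is a standard device (e.g., Yu, 1994). We apply it after
discretizing, so that strong mixing suffices. Put $M=\log H$.

\begin{lemma}\label{Lcouple}
In the setting of Theorem \ref{T1}(a), suppose that $\eps\leq1/10$. There is a
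function $u$ that satisfies (\ref{curv}) and
\begin{equation}\label{quant}
u(z-\eps)\leq U(\log m+z)\leq u(z+\eps)\quad\text{for all }z\geq-M .
\end{equation}
The data and $(Z_j)$ can be coupled so that, on an event $\mathcal E$ of
probability at least $1-C\eps$, for all $j\leq k$ and $|z|\leq M-1/2$,
\begin{equation}\label{couple}
Z_j\geq z+4\eps\ \Rightarrow\ Y_{(j)}>u(z),\qquad
Z_j\leq z-4\eps\ \Rightarrow\ Y_{(j)}\leq u(z).
\end{equation}
The constant $C$ depends only on $H$.
\end{lemma}

\paragraph{Proof of Lemma \ref{Lcouple}}
Since $\eps>\omega(m/(3H))$, there is a function satisfying (\ref{curv}) and
(\ref{horiz}) with $t=m/(3H)$. Shifting its argument by $\log m$ gives $u$ with
\begin{equation}\label{shifted}
|\log(m\bar F_0(u(z)))+z|\leq\eps\quad\text{for }z\geq-M-1 .
\end{equation}
For $z\geq-M$ this yields $\bar F_0(u(z+\eps))\leq e^{-z}/m$, and
$\bar F_0(u(z'))>e^{-z}/m$ for $-M-1\leq z'<z-\eps$. These inequalities prove
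(\ref{quant}).

Let $\mathcal G=\eps\mathbb Z\cap[-M,M]$, with least element $\underline z$.
Choose radii $r_\pm$ with $\PP(D\leq r_\pm)=e^{\pm\eps}m/N$. By (\ref{shifted})
and the definition of $\delta(H)$,
\begin{equation}\label{means}
\lambda_\pm(z)\equiv N\PP(D\leq r_\pm,Y>u(z))\in[e^{-z-3\eps},e^{-z+3\eps}],
\qquad z\in\mathcal G .
\end{equation}
Give each retained observation a label that records the position of $D$ relative
to $r_\pm$ and of $Y$ relative to $u(\mathcal G)$. There are $K\leq C/\eps$
possible labels.

Consider one label $\Lambda$ and the vector $\Lambda'$ of all later labels of the
same individual. The total variation distance between their joint law and the
product of their laws equals
\[
\sum_{l=1}^K\sup_A|\PP(\Lambda=l,\Lambda'\in A)-\PP(\Lambda=l)\PP(\Lambda'\in A)|
\leq K\amix(\ell).
\]
Apply this $J-1$ times for each individual. The $N$ labels can then be coupled
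with independent labels, having the same marginal law, with error probability at
most $K\kappa\leq C\eps$.

For independent labels, consider the following two events.
\begin{enumerate}
\item[(i)] At most $m$ observations have $D\leq r_-$, and at least $m$ have
$D\leq r_+$. By Bernstein's inequality, this fails with probability at most
$2\exp(-m\eps^2/C)\leq2\exp(-(\log m)^2/C)\leq C\eps$.
\item[(ii)] No observation has $r_-<D\leq r_+$ and $Y>u(\underline z)$. By
(\ref{means}), this fails with probability at most
$\lambda_+(\underline z)-\lambda_-(\underline z)\leq C\eps$.
\end{enumerate}
When the labels satisfy (i) and (ii), the number of selected outcomes above
$u(z)$ equals the number $N_-(z)$ of observations with $D\leq r_-$ and $Y>u(z)$,
for all $z\in\mathcal G$.

Each independent label contributes to these counts with probability
$\pi=\lambda_-(\underline z)/N$. Replace its Bernoulli$(\pi)$ number of
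contributions by a Poisson$(\pi)$ number of independent contributions of the same
law. The total error probability is at most $N\pi^2\leq C/N\leq C\eps$. The
resulting counts have the law of $(\Pi(\lambda_-(z)))_{z\in\mathcal G}$, where
$\Pi$ is a unit Poisson process.

Combining the couplings, with probability at least $1-C\eps$ we have
\[
Y_{(j)}>u(z)\iff\Gamma_j\leq\lambda_-(z)\qquad(j\leq k,\ z\in\mathcal G).
\]
To obtain (\ref{couple}), use (\ref{means}), rounding $z$ up to $\mathcal G$ for
the first implication and down for the second. $\blacksquare$

\paragraph{Proof of Theorem \ref{T1}}
The first two steps prove (a), and the last two prove (b). Put $\Delta=2M$ and
$c=8\eps\Delta^2$. By enlarging $C$, we may assume that $\eps\leq1/10$ and
$\eps\Delta\leq1/4$. Take $u$ and $\mathcal E$ from Lemma \ref{Lcouple}.

\textbf{Step 1.} Suppose that $\mathcal E$ occurs and that $R$ contains the
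sup-norm ball of radius $5\eps+2c$ around $\mathbf Z$. By (\ref{couple}),
$Y_{(k_j)}=u(s_j)$ for some $s_j$ with $|s_j-Z_{k_j}|\leq4\eps$. In particular,
$\mathbf s\in R$ and the three order statistics are distinct. Lemma \ref{Lsand}
and (\ref{quant}) give
\[
v_-(z-c-\eps)\leq U(\log m+z)\leq v_+(z+c+\eps)\quad\text{for all }z\geq-M .
\]
The two outer functions are GP curves. They take the values $Y_{(k_j)}$ at the
points $s_j^-+c+\eps$ and $s_j^+-c-\eps$, respectively. Both triples are within
$5\eps+2c$ of $\mathbf Z$, and hence belong to $R$. Setting $z=-\log(mp)$ shows
that $Q(1-p)\in I(p)$ for every $p\leq H/m$.

The vector $\mathbf Z$ has a density that is bounded on bounded sets. The points
within $5\eps+2c$ of the boundary of the compact convex set $R$ have volume at
most $C\eps$. The event just considered thus has probability at least
$1-\alpha-C\eps$.

\textbf{Step 2.} Let $R=\prod_j[l_j,r_j]$. For every $\mathbf s\in R$ we have
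$v_{\mathbf s}(l_j)\leq Y_{(k_j)}\leq v_{\mathbf s}(r_j)$. Coverage at $z=l_j$ and
$z=r_j$, together with (\ref{quant}), therefore implies
\[
u(l_j-2\eps)<U(\log m+l_j)\leq Y_{(k_j)}\leq U(\log m+r_j)\leq u(r_j+\eps).
\]
On $\mathcal E$, (\ref{couple}) then forces $l_j-6\eps<Z_{k_j}<r_j+5\eps$ for
$j=1,2,3$. This has probability at most $1-\alpha+C\eps$.

\textbf{Step 3.} Under Conditions 2 and 3, Lemma \ref{Lsmooth} gives $\eps\to0$
for every fixed $H$. On $\mathcal E\cap\{\max_{j\leq k}|Z_j|\leq M-1\}$,
(\ref{quant}) and (\ref{couple}) give
\[
U(\log m+Z_j-5\eps)\leq Y_{(j)}\leq U(\log m+Z_j+5\eps),\qquad j\leq k .
\]
By (\ref{doa}), the two sides of (\ref{limit}) differ by $o(1)$ uniformly on this
event. Letting $n\to\infty$ and then $H\to\infty$ proves (\ref{limit}). In
particular, ties have vanishing probability.

\textbf{Step 4.} By (\ref{limit}), the ratio $\rho$ in (\ref{index}) converges in
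distribution to a variable in $(0,\infty)$. The variables
\[
\bar\zeta=\max_{\mathbf s\in R}|\zeta(\mathbf s,\rho)|,\qquad
\zeta^*=\max_{\mathbf s\in R}\zeta(\mathbf s,\rho)_+
\]
are continuous in $\rho$, so they also converge in distribution. For each
$\mathbf s\in R$, the derivative $v_{\mathbf s}'$ equals
$(Y_{(k_1)}-Y_{(k_3)})/(s_1-s_3)$ somewhere in $[-M,M]$. Since $v_{\mathbf s}'$
is an exponential function, for all $z\geq-M$,
\[
|v_{\mathbf s}(z)-Y_{(k_2)}|\leq
C(Y_{(k_1)}-Y_{(k_3)})e^{2M\bar\zeta}(1+z_+)e^{\zeta^*z_+}.
\]
Here $Y_{(k_1)}-Y_{(k_3)}=O_p(a(m))$. Fix $\eta>0$. Potter's bound for regularly
varying functions gives $a(m)/a(me^z)\leq2e^{-\xi z+\eta|z|/2}$ for all $z\geq-M$
when $m$ is large. Consequently, uniformly in $z=-\log(mp)\geq-M$,
\begin{equation}\label{fine}
\lgth(I(p))/a(1/p)\leq O_p(1)\exp\{(\zeta^*-\xi+\eta)z_+\}.
\end{equation}
This proves (\ref{length}). $\blacksquare$

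\paragraph{Proof of Theorem \ref{T2}}
Steps 1 and 2 prove the positive statements. Steps 3--5 prove (c) by accumulating
perturbations along a subsequence, in the spirit of the slow-rate constructions
of Devroye (1982).

\textbf{Step 1.} Put $\lambda=(m/m^*)^{1/2}\to0$, and take $n$ large. If $J^*=1$,
then $J=1$ and $\kappa=0$. Otherwise $J-1\leq2\lambda(J^*-1)$ and
$\ell\geq\lfloor T/J^*\rfloor$, so $\kappa\leq2L\lambda$. Also
$m/N\leq\lambda(\log N^*)^{-d/\gamma}$. By Condition 4(ii), every radius in the
definition of $\delta(H)$ satisfies
$r^\gamma\leq(2L\lambda)^{\gamma/d}/\log N^*$. Condition 4(iii) gives
\[
\delta(H)\leq L(2L\lambda)^{\gamma/d}\,\frac{\log(3eHm)}{\log N^*}\to0 .
\]
Thus Condition 3 holds. Part (a) follows from Theorem \ref{T1} with
$m=\lfloor1/p_n\rfloor$.

\textbf{Step 2.} From now on $z_n\equiv-\log(m^*p_n)\to\infty$. Take
$m=\lfloor m^*/\min\{z_n,\sqrt{m^*}\}\rfloor$. Then $m\to\infty$, $m/m^*\to0$,
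and $-\log(mp_n)=(1+o(1))z_n$. Theorem \ref{T1} gives the first claim of (b).

For the second claim, take the ranks $(j,2j,4j)$ and the cube $R$ of Appendix
\ref{comp}. As $j\to\infty$, both gaps $s_1-s_2$ and $s_2-s_3$ tend to $\log2$
uniformly on $R$, and the gaps of $\mathbf Z$ tend to $\log2$ in probability. The
distributional limit of $\rho$ is the left side of (\ref{index}) evaluated at
$\zeta=\xi$ and $\mathbf s=\mathbf Z$. By continuity, the distributional limit of
$\zeta^*$ concentrates at $\xi_+=\xi$ as $j\to\infty$. Choose $j$ so that
$\limsup P(\zeta^*\geq\xi+\tau/2)\leq\tau$, and apply (\ref{fine}) with
$\eta=\tau/4$.

\textbf{Step 3.} We now construct the processes for (c). Take $x_0=0$, fix
$\xi>0$, and write $Y=e^{\xi W}$ with $W>0$. Put $\ell^*=1$ if $J^*=T$, and
$\ell^*=\lfloor T/(J^*+1)\rfloor$ otherwise. The maximality of $J^*$ gives the
second of the relations
\begin{equation}\label{spell}
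T/\ell^*\leq4J^*,\qquad\ell^*\geq2\ \Rightarrow\ \bar\beta(\ell^*)>1/N^* .
\end{equation}
Let $n_1<n_2<\cdots$ be large integers, to be chosen in Step 5. Write
$\ell_j,N_j,t_j,d_j$ for the values of $\ell^*,N^*,\log m^*,z_n$ at $n=n_j$.
Thus $t_j+d_j=-\log p_{n_j}$. For $j\geq1$, put $\eta_j=2^{-j-1}$ and
\[
\varphi_j(x)=e^{-t_j\|x\|^\gamma},\qquad
G_j(w)=\eta_j\exp\big(\min\{w-t_j,\ \eta_j(w-t_j),\ \eta_jd_j\}\big).
\]
Let $\mu$ be the uniform law on the unit ball of $\RR^d$. The function
$e^{-w}G_j(w)$ is continuous, nonincreasing, and tends to zero. We can therefore
define measures for $(X,W)$ by
\[
\nu_0(dx\times(w,\infty))=e^{-w}\mu(dx),\qquad
\nu_j(dx\times(w,\infty))=\varphi_j(x)e^{-w}G_j(w)\mu(dx),\qquad w\geq0 .
\]
Since $\log m^*/\log N^*\to1$, the total mass $\theta_j$ of $\nu_j$ satisfies
\begin{equation}\label{mass}
\theta_j\leq C\eta_je^{-t_j}t_j^{-d/\gamma}\leq C\eta_j/N_j ,
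\end{equation}
where $C$ depends only on $d$ and $\gamma$.

Let $P_0$ be the i.i.d.\ process with law $\nu_0$. To obtain $P_j$ from
$P_{j-1}$, take new i.i.d.\ Bernoulli variables $e^j_t$, $t\in\mathbb Z$, and put
$E^j_t=\max\{e^j_t,\dots,e^j_{t-\ell_j+1}\}$. Choose their success probability so
that
\[
\PP(E^j_t=1)=\theta_j/(1+\theta_1+\dots+\theta_j).
\]
Whenever $E^j_t=1$, replace the observation at $t$ by an independent draw from
$\nu_j/\theta_j$. By (\ref{mass}) and the Borel--Cantelli lemma, each observation
is replaced only finitely often. This defines a limit process $P_\infty$.

For every $j\leq\infty$, $P_j$ is stationary, and its marginal law is
proportional to $\sum_{0\leq i\leq j}\nu_i$. Hence
\begin{equation}\label{tail}
P_j(W>w|X=x)=e^{-w}\frac{A_x(w)}{A_x(0)},\qquad
A_x(w)=1+\sum_{1\leq i\leq j}\varphi_i(x)G_i(w),
\end{equation}
with $1\leq A_x(0)\leq3/2$.

\textbf{Step 4.} We verify that $P_j\in\mathcal P$ for every $j\leq\infty$. The
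density of $X$ is bounded above and away from zero on the unit ball. This gives
Conditions 1 and 4(ii).

Almost everywhere, $0\leq G_i'\leq\eta_i\max\{1,G_i\}\leq\eta_iA_0$, and $G_i'=0$
beyond $t_i+d_i$. So
\[
0\leq(\log A_0)'(w)\leq\sum_{i:\,t_i+d_i>w}\eta_i ,
\]
which is at most $1/2$ and tends to zero. Thus $\bar F_0$ is regularly varying
with index $-1/\xi$, which gives Condition 2. We also obtain
$\log(e/\bar F_0(e^{\xi w}))\geq1+w/2$.

Let $r=\|x\|^\gamma\leq1/2$. If $t_i\leq2w$, then $\varphi_i(x)\geq e^{-2wr}$. If
$t_i>2w$, then $(1-\varphi_i(x))G_i(w)\leq r\eta_it_ie^{-t_i/2}\leq r\eta_i$.
Therefore
\[
A_0(w)\geq A_x(w)\geq e^{-2wr}(A_0(w)-r)\geq e^{-2(1+w)r}A_0(w).
\]
Using this at $w$ and at $0$ in (\ref{tail}) bounds the left side of Condition
4(iii) by $2(1+w)r$. That condition thus holds with constant $4$.

Finally, fix $t\geq1$. Recompute the observations from time $t$ onward after
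setting $e^i_{t'}=0$ for all $i$ and all $t'\leq0$. The recomputed future is
independent of the observations up to time $0$. It differs from the true future
only if $E^i_0=1$ for some $i$ with $\ell_i>t$. By (\ref{spell}) and
(\ref{mass}),
\[
\beta(t)\leq2\sum_{i:\,\ell_i>t}\theta_i
\leq C\sum_{i:\,\ell_i>t}\eta_i\bar\beta(\ell_i)\leq C\bar\beta(t).
\]
This is Condition 4(i).

\textbf{Step 5.} Suppose that $I_n$ is valid and that the conclusion of (c) fails
for some $\tau<1-2\alpha$. We choose the $n_j$ recursively. The integers
$n_1,\dots,n_{j-1}$ determine $P_{j-1}$. Under this process $A_0$ is eventually
constant, so $Q(1-p_n)$ and $a(1/p_n)$ are both $O(p_n^{-\xi})$. With probability
at least $1-\alpha-\tau-o(1)$, the interval $I_n$ contains $Q(1-p_n)$ and has
length at most $a(1/p_n)e^{\xi\eta_jz_n/4}$. We can therefore take $n_j$ so large
that, with $y_j=p_{n_j}^{-\xi}e^{\xi\eta_jd_j/2}$,
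\begin{gather}
P_{j-1}\big(I_{n_j}\subset(-\infty,y_j]\big)\geq1-\alpha-\tau-\eta_j,\label{below}\\
\eta_je^{\eta_jd_j/2}\geq2,\qquad
n_iT_{n_i}\theta_j\leq\eta_j\quad\text{for all }i<j.\label{large}
\end{gather}

Under $P_\infty$, evaluate (\ref{tail}) at $x=0$ and $w=t_j+d_j+\eta_jd_j/2$. This
gives
\[
\bar F_0(y_j)\geq\tfrac23\,p_{n_j}\eta_je^{\eta_jd_j/2}>p_{n_j},
\]
so that $Q(1-p_{n_j})>y_j$ under $P_\infty$.

It remains to compare the panels of size $n_j$ generated by $P_{j-1}$ and
$P_\infty$. The $j$th replacement affects an individual only if $E^j_t=1$ at one
of the first $\lfloor T/\ell_j\rfloor+2$ of the times $1,1+\ell_j,1+2\ell_j,\dots$.
By (\ref{spell}), it affects the panel with probability at most
$6N_j\theta_j\leq C\eta_j$. By (\ref{large}), all later replacements together
affect it with probability at most $\sum_{i>j}\eta_i=\eta_j$. Now (\ref{below})
yields
\[
P_\infty\big(Q(1-p_{n_j})\in I_{n_j}\big)\leq\alpha+\tau+C\eta_j .
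\]
Since $\alpha+\tau<1-\alpha$ and $P_\infty\in\mathcal P$, this contradicts
validity. $\blacksquare$

\paragraph{Proof of Proposition \ref{P1}}
Take $d=1$ and $x_0=0$. Let $Y_t$ be i.i.d.\ with a bounded, continuously
differentiable density and $\PP(Y_t>y)=y^{-1/\xi}$ for $y\geq10^\xi$. Fix
$\theta\in(0,1)$. Mark period $t$ if $Y_t>10^\xi$ and an independent coin with
success probability $1-\theta$ succeeds. A period is marked with probability
$\pi=(1-\theta)/10$. If $t$ is marked, set $X_{t+1}=X_t/2$. Otherwise, let
$X_{t+1}$ be a new standard normal draw.

In the stationary version, $Y_t$ is independent of $X_t$, so Conditions 1.2 and
1.3 of SW hold. With $\phi$ the normal density, $X_t$ has density
$\sum_{g\geq0}(1-\pi)\pi^g2^g\phi(2^gx)$. This is positive and has two bounded
derivatives, because $8\pi<1$. The process restarts after each unmarked period,
so $\beta(t)\leq2\pi^{t-1}$. Their Condition 1.1 therefore holds too.

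The NN period $t^*$ cannot be marked unless $t^*=T$. For every $r>0$,
\[
\PP(t^*=T)\leq\PP(|X_1|\leq r)+\PP\big(\min_{t<T}|X_t|>r\big).
\]
The last term vanishes by ergodicity, so $\PP(t^*=T)\to0$. Given the marks, the
outcomes are independent of the covariate path. Hence
$\PP(Y_{t^*}>y)=c_Ty^{-1/\xi}$ for $y\geq10^\xi$, where
\[
c_T\to c=\frac{\theta}{1-\pi}=\frac{10\theta}{9+\theta}.
\]
The density of $\mathbf Y^{\mathrm{SW}}/n^\xi$ converges pointwise to that of
$((c/\Gamma_j)^\xi)_{j\leq k}$, and hence in $L^1$ by Scheff\'e's lemma. Also
$Q(1-h/n)/n^\xi=h^{-\xi}$ for large $n$. By equivariance, the coverage converges
to $\PP(q\in S(\mathbf V))$, where $q=((ch)^{-\xi}-1)/\xi$.

As $\theta$ varies, $q$ ranges over a half-line $(q_0,\infty)$. The average of
$\PP(q\in S(\mathbf V))$ over $q\in(q_0,q_0+A)$ is at most
$\mathbb E\min\{1,\lgth(S(\mathbf V))/A\}$. This tends to zero as $A\to\infty$,
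so some $\theta$ gives a limit below $\tau$. $\blacksquare$

\subsection{Computational details}\label{comp}

For any ranks, the variables $\Gamma_{k_1}/\Gamma_{k_2}$,
$\Gamma_{k_2}/\Gamma_{k_3}$, and $\Gamma_{k_3}$ are independent. Their laws are
Beta$(k_1,k_2-k_1)$, Beta$(k_2,k_3-k_2)$, and Gamma$(k_3,1)$. Confine each to its
equal-tailed interval of probability $(1-\alpha)^{1/3}$. After taking logarithms,
these constraints define a parallelepiped $R$ with the required properties.

For a rectangular $R$, take the ranks $(j,2j,4j)$ and the cube centered at
$-(\log j,\log2j,\log4j)$ that contains $\mathbf Z$ with probability $1-\alpha$.
Its half-width tends to zero as $j\to\infty$, by the law of large numbers. The
cube is admissible once the half-width is below $(\log2)/2$.

Evaluating (\ref{band}) requires solving the monotone scalar equation
(\ref{index}) and optimizing over $R$. No Lagrangian weights are needed.

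\subsection{Primitive conditions for Conditions 3 and 4}\label{prim}

\paragraph{The conditions of SW.}
Suppose that $T/n\to\lambda\in(0,\infty)$, that $\beta(t)=O(t^{-b})$ with $b>2$,
that the density of $X$ is bounded away from zero near $x_0$, and that Condition
2 holds. Let $u_n=Q(1-1/n)+a(n)y$. The first limit in Condition 1.3 of SW, imposed
at every $y$ with $1+\xi y>0$ as their proof requires, reads
\[
T^{-\eta}\sup_{\|x-x_0\|\leq CT^{-\eta}}
\frac{\|\partial\bar F_x(u_n)/\partial x\|}{\bar F_0(u_n)}\to0
\quad\text{for every }C .
\]
Assume this for some $\eta\leq1/(3d)$. Their NN lemma supplies $\eta<1/3$ when
$d=1$, and its argument supplies $\eta<1/(3d)$ in dimension $d$.

Take $m=n$ and $J=\lceil T^{1/3}\rceil$. Then $\kappa=O(n^{(4-2b)/3})\to0$, and
the radii in $\delta(H)$ are $O(T^{-1/(3d)})$. By the mean value theorem,
$n\bar F_x(u_n)\to(1+\xi y)^{-1/\xi}$ uniformly over such balls, where the limit
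is $e^{-y}$ if $\xi=0$. Monotonicity makes this convergence locally uniform in
$y$. Hence $\delta(H)\to0$, and Condition 3 holds.

\paragraph{Examples for Condition 4(iii).}
Suppose that $\bar F_x(y)=(1+y)^{-1/\xi(x)}$, with $\xi(\cdot)$ Lipschitz and
$\xi(x_0)>0$. Then $\log\bar F_x/\log\bar F_0=\xi(x_0)/\xi(x)$, so the condition
holds with $\gamma=1$.

Next let $Y=\mu(X)+\sigma(X)\epsilon$, where $\mu$ and $\sigma>0$ are locally
Lipschitz and $\epsilon$ is independent of $X$ and unbounded above. Put
$\Psi(w)=1-\log\PP(\epsilon>w)$, and suppose that $w\Psi'(w)\leq C\Psi(w)$ for
large $w$. This holds for normal and Student-$t$ errors. With
$w_x=(y-\mu(x))/\sigma(x)$, for large $y$ and $x$ near $x_0$,
\[
|\log\Psi(w_x)-\log\Psi(w_{x_0})|\leq C|\log(w_x/w_{x_0})|\leq C\|x-x_0\|.
\]
It follows that $|\Psi(w_x)-\Psi(w_{x_0})|\leq C\|x-x_0\|\Psi(w_{x_0})$, which is
Condition 4(iii) with $\gamma=1$.

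\end{document}
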